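# The Leading-Order Price of Limited Model Information for Linear Gaussian Systems with Rarely Jumping Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of not sharing plant model information is determined, to leading order, when the model changes rarely. Several controllers regulate a discrete-time linear system with Gaussian process noise under a long-run average quadratic cost. All of them measure the state. The system matrices depend on independent finite-state Markov chains with jump probabilities proportional to $\varepsilon$, and each chain is observed by a prescribed, possibly empty, set of controllers. We assume that the modes are controllable and distinguishable in closed loop. We also assume that the controllers observing a jump can stabilize the plant while the others keep their old gains. We prove that, as $\varepsilon\to0$, the optimal cost over all causal nonlinear controllers exceeds the optimal cost with full model information by $(\kappa+o(1))\,\varepsilon\log(1/\varepsilon)$. The constant $\kappa$ is computed from one semidefinite program per possible jump. It is approached by controllers that announce each jump through the plant, either by retuning a static gain or by injecting a short burst. For interconnected systems with local model information, identity weights, isotropic noise and a lower bound on the actuator gains, we bound the leading coefficient of the relative loss independently of the dynamics and of the number of subsystems. A two-controller example is solved in closed form.

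## 1 Introduction

### 1.1 Motivation

In an interconnected system, a change in the model is often known only where it occurs. A generator knows that its local load has been switched, and a vehicle knows that its engine has been derated. The optimal gains of the other controllers change too, but nobody tells them. To decide whether model information is worth distributing, one needs to know how much performance this costs.

Farokhi and Johansson [1] answered the question for parameters that are independent over time. The optimal controller is then linear in the state, and each controller compensates for the deviation of its own parameters from their mean. They proposed Markov jump systems as a subject for further work.

Memory in the parameters changes the problem. Past states now say something about the present model, so an uninformed controller can learn from them. An informed controller can influence what is learned, and by compensating for a change it may hide that change from the others. The problem therefore combines dual control with signalling of the kind found in Witsenhausen's counterexample [2]. We solve it to leading order when the parameters are finite-valued and stay constant for long periods, as they do for faults and reconfigurations. Unlike [1], we include process noise, which makes both learning and signalling costly.

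### 1.2 Related Studies

Langbort and Delvenne [3] introduced the worst-case study of design with limited model information. In the stochastic framework of [1], the ratio between the optimal costs with local and full model information is at most $1+1/\beta^2$ for identity weights and fully actuated subsystems whose input matrices have singular values at least $\beta$. For constant unknown parameters, adaptation recovers the full-information average cost [4], and regret bounds are available for some information structures [5].

Markov jump systems with a commonly observed mode are solved by coupled Riccati equations [6]. Optimal teams with locally known switching parameters have been derived in [7, 8], in settings where parameters are independent over time or are shared after a delay. Sufficient conditions for stabilization by gains that depend on the local mode appear in [9]. If nobody observes the mode, one has the dual control problem studied in [10]. Logarithmic regret through passive change detection was recently obtained for piecewise-stationary self-tuning regulation [11].

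The closest mathematical precedent is a filtering result. Khasminskii and Zeitouni [12] showed that the smallest error probability for a slowly switching chain is asymptotic to a constant times $\varepsilon\log(1/\varepsilon)$, each jump being weighted by the reciprocal of a Kullback–Leibler divergence. Their observation laws are fixed. Ours are chosen by the controllers, who pay for the choice through the plant dynamics. Our change-of-measure argument and likelihood-ratio detector follow the theory of quickest detection [13, 14].

Measuring cost per unit of divergence is Verdú's idea [15]. That a message sent at an unknown time must pay for the logarithm of the timing uncertainty was shown in [16]. Inputs designed to reveal faults are the subject of [17]. Communication through a controlled plant is studied in [18, 19], which concern capacity, and in [20], which conveys a target state to a follower. The indefinite quadratic forms in Section 3 are handled by the methods of Willems [21]. We are not aware of an earlier determination of the leading-order optimal cost for Markov parameters that are observed locally and never shared.

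### 1.3 Main Contribution

Let the mode jump from $a$ to $b$ with probability about $\varepsilon q_{ab}$, and let $\pi$ be its stationary law. Under Assumptions 1–3 below, Theorem 6 shows that the optimal costs with the given and with full model information satisfy

$$
J^*(\varepsilon)-J^{\rm FMI}(\varepsilon)=\Big(\sum_{a\to b}\pi_aq_{ab}\,\kappa_{ab}+o(1)\Big)\,\varepsilon\log\frac1\varepsilon .
$$

The uninformed controllers need about $\log(1/\varepsilon)$ units of log-likelihood before they can afford to react to a jump. The number $\kappa_{ab}$ is the lowest price per unit at which the informed controllers can supply them. It is the value of a semidefinite program (Theorem 2).

Theorem 4 proves the lower bound for all causal controllers. Theorem 5 matches it using two kinds of announcement, and the example shows that each kind can be strictly better than the other. The formula allows any assignment of parameters to controllers. In particular, it gives the leading term for the hidden-mode dual control problem when no single jump destabilizes the previously optimal loop.

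Theorem 8 gives a counterpart of the bound $1+1/\beta^2$ of [1] for identity weights and isotropic noise. It requires only one input direction of gain at least $\beta$ in each subsystem.

### 1.4 Paper Outline

Section 2 describes the model. Section 3 defines and computes the price of a jump. Section 4 proves the matching bounds on the optimal cost. Section 5 draws the consequences for the value of model information, and Section 6 concludes.

### 1.5 Notation

We write $|x|$ for the Euclidean norm and $|x|_Y^2=x^\top Yx$ for any symmetric $Y$, even an indefinite one. A matrix is stable if its spectral radius is less than one. Throughout,

$$L=\log(1/\varepsilon),$$

and $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$ may change from line to line. They may depend on the plant and on fixed auxiliary choices, but not on $\varepsilon$, on time, or on the controller in the lower bound.

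## 2 Control Systems with Rarely Jumping Parameters

Consider the system

$$
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k)+w(k),\qquad x(0)=0, \tag{1}
$$

where $x(k)\in\mathbb R^n$ and $u=(u_1,\dots,u_N)$ collects the inputs of $N$ controllers. The noise is i.i.d. $\mathcal N(0,W)$ with $W>0$ and is independent of the mode process $\theta=(\theta_1,\dots,\theta_N)$. In an interconnected system, $\theta_j$ determines the $j$th block row of the matrices. We do not need that structure for the main result.

**Assumption 1.** The $\theta_j$ are independent, stationary, irreducible Markov chains on finite sets, at least one of which is not a singleton. Chain $j$ moves from $s$ to $s'\ne s$ with probability $\varepsilon q^j(s,s')$, where $q^j$ does not depend on $\varepsilon$.

The stationary law $\pi$ of $\theta$ is then independent of $\varepsilon$. We call $a\to b$ a *jump* if the modes $a,b$ differ in exactly one component $j$ and $q_{ab}:=q^j(a_j,b_j)>0$. Its transition probability is at most $\varepsilon q_{ab}$ and equals $\varepsilon q_{ab}(1+O(\varepsilon))$. All other changes have probability $O(\varepsilon^2)$.

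**Definition 1.** A *model information pattern* consists of sets $\mathcal K_1,\dots,\mathcal K_N\subseteq\{1,\dots,N\}$. A controller is admissible if $u_i(k)$ is a measurable function of $x(0),\dots,x(k)$ and of $\theta_j(0),\dots,\theta_j(k)$ for those $j$ with $i\in\mathcal K_j$. The matrices and all statistics, including $\varepsilon$, are known to everyone.

The three regimes compared in [1] are full ($\mathcal K_j=\{1,\dots,N\}$), local ($\mathcal K_j=\{j\}$) and statistical ($\mathcal K_j=\emptyset$) model information. Given $Q,R>0$, define

$$
J_T=\mathbb E\sum_{k=0}^{T-1}\big(|x(k)|_Q^2+|u(k)|_R^2\big),\qquad J=\limsup_{T\to\infty}\frac{J_T}{T}.
$$

Let $J^*(\varepsilon)$ be the infimum of $J$ over admissible controllers, and let $J^{\rm FMI}(\varepsilon)$ be this infimum under full model information.

For a mode $a$ with $(A_a,B_a)$ controllable, let $P_a$ be the stabilizing solution of the ordinary algebraic Riccati equation, and put

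$$
H_a=R+B_a^\top P_aB_a,\qquad K_a=-H_a^{-1}B_a^\top P_aA_a,\qquad F_a=A_a+B_aK_a .
$$

The matrix $F_a$ is stable. We also write

$$
F_{ab}=A_b+B_bK_a,\qquad J_0=\sum_a\pi_a\operatorname{tr}(P_aW).
$$

Thus $F_{ab}$ is the closed loop in mode $b$ under the gain for mode $a$. For a jump $a\to b$ in component $j$, let $S$ embed the inputs of the controllers in $\mathcal K_j$ into the full input vector, and let $B_{ab}=B_bS$. We call these controllers *informed*. If there are none, $S$ has no columns.

**Assumption 2.** Every pair $(A_a,B_a)$ is controllable. Moreover, $F_{ab}\ne F_a$ for all $a\neq b$, and $F_b\ne F_a$ for every jump $a\to b$.

**Assumption 3.** For every jump $a\to b$, the pair $(F_{ab},B_{ab})$ is stabilizable.

**Remark 1.** If the input matrix is not random, as in [1], then $F_{ab}\neq F_a$ just says that $A_a\ne A_b$. Assumption 3 holds whenever $F_{ab}$ is stable. It also holds in an interconnected system if each controller knows its own parameter and its subsystem is fully actuated. In that case $F_{ab}$ and $F_a$ differ in one block row, which the informed controller can restore.

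**Example 1.** Two controllers act on the scalar plant

$$
x(k+1)=\theta_1(k)x(k)+u_1(k)+u_2(k)+w(k),
$$

with $Q=W=1$ and $R=2I$. The parameter $\theta_1\in\{-\alpha,\alpha\}$, where $\alpha>0$, changes sign with probability $\varepsilon$ and is observed only by controller 1. The parameter $\theta_2$ is constant. Both modes have the same Riccati solution $P$, the positive root of $P^2=\alpha^2P+1$. With $f=\alpha/(1+P)$,

$$
K_{\pm\alpha}=\mp\tfrac12Pf\,[1\;\;1]^\top,\qquad F_{\pm\alpha}=\pm f,\qquad J_0=P.
$$

Assumptions 1–3 hold. ▷

## 3 The Price of a Single Jump

### 3.1 Two Kinds of Announcement

Fix a jump $a\to b$. While the uninformed controllers keep their old gains, the input has the form $u=K_ax+Sv$, and

$$
x(k+1)=F_{ab}x(k)+B_{ab}v(k)+w(k). \tag{2}
$$

Define the *loss* and the *evidence* of one step by

$$
\ell(x,v)=|(K_a-K_b)x+Sv|_{H_b}^2,\qquad
d(x,v)=\tfrac12\,|(F_{ab}-F_a)x+B_{ab}v|_{W^{-1}}^2 .
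$$

The loss measures the departure from the optimal input for mode $b$. The evidence is the Kullback–Leibler divergence of the law of the next state from $\mathcal N(F_ax,W)$, its law had nothing changed.

**Definition 2.** A *retuning* is a gain $G$ such that $F_{ab}+B_{ab}G$ is stable. Its loss $\ell_G$ and evidence $d_G$ are the stationary expectations of $\ell$ and $d$ in (2) under $v=Gx$.

A *burst* is a finite deterministic sequence $v(0),\dots,v(t-1)$. Its loss and evidence are the sums of $\ell$ and $d$ over these $t$ steps of (2), with $x(0)=0$ and $w=0$. The final state is unconstrained.

The *price* $\kappa_{ab}$ is the infimum of the ratio of loss to evidence over all retunings and bursts with positive evidence. We set

$$
\kappa=\sum_{a\to b}\pi_aq_{ab}\,\kappa_{ab}. \tag{3}
$$

Under Assumptions 2 and 3 the price is finite. If $B_{ab}\ne0$, some one-step burst has positive evidence. Otherwise $F_{ab}$ is stable and $G=0$ has positive evidence.

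No retuning has $\ell_G=d_G=0$. Indeed, its stationary covariance is positive definite, so its closed loop would equal both $F_b$ and $F_a$.

### 3.2 A Semidefinite Program for the Price

For a number $\lambda$ and a symmetric matrix $Y$, define the quadratic form

$$
\Psi_{\lambda,Y}(x,v)=\ell(x,v)-\lambda d(x,v)+|F_{ab}x+B_{ab}v|_Y^2-|x|_Y^2 .
$$

**Lemma 1.** *Let Assumptions 2 and 3 hold and let $0<\lambda<\kappa_{ab}$. There are a symmetric $Y$, a matrix $M\ge0$, a retuning $G$ and a number $\eta>0$ such that:*

*(a) $\Psi_{\lambda,Y}(x,v)=|v-Gx|_M^2$ for all $x,v$;*

*(b) $\operatorname{tr}(YW)>0$;*

*(c) if $z(0)=0$ and $z(k+1)=(F_{ab}+B_{ab}G)z(k)+B_{ab}\xi(k)$, then for every $t$,*

$$
\sum_{k<t}|\xi(k)|_M^2-|z(t)|_Y^2\ge\eta|z(t)|^2 .
$$

**Proof.** Consider a noise-free trajectory of (2) from the origin. It satisfies $x(k+1)=F_ax(k)+r(k)$, where $d=\frac12|r(k)|^2_{W^{-1}}$. Since $F_a$ is stable, $\sum_{k\le t}|x(k)|^2\le C\sum_{k<t}d$. Also $|v|^2\le C(\ell+|x|^2)$.

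By Definition 2, $\sum\ell\ge\kappa_{ab}\sum d$, so $\sum(\ell-\lambda d)\ge c\sum(\ell+d)$. Hence, for some $\eta>0$ independent of $t$,

$$
\sum_{k<t}(\ell-\lambda d)\ge\eta\Big(\sum_{k\le t}|x(k)|^2+\sum_{k<t}|v(k)|^2\Big). \tag{4}
$$

The square-summable noise-free trajectories $(x,v)$ from a given $x_0$ form a closed affine subspace of a Hilbert space. It is nonempty by Assumption 3. By (4), the bounded quadratic form $\sum_{k\geq0}(\ell-\lambda d)$ is coercive on the associated linear subspace. It therefore has a unique minimizer, which depends linearly on $x_0$. Write the minimum as $|x_0|_Y^2$ and the first optimal input as $Gx_0$.

Every tail of the minimizer is itself a minimizer. Thus the minimizer is generated by $v=Gx$, and $G$ is stabilizing. The principle of optimality also shows that $\Psi_{\lambda,Y}$ is nonnegative and vanishes on $\{v=Gx\}$. Such a quadratic form depends only on $v-Gx$, which proves (a).

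Taking stationary expectations in (a) with $v=Gx$ gives $\operatorname{tr}(YW)=\ell_G-\lambda d_G$. This is positive, because $\ell_G\ge\kappa_{ab}d_G$ and $\ell_G,d_G$ are not both zero. Finally, summing (a) along $z$ with $v=Gz+\xi$ and using (4) gives (c). □

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\mathcal R$ be the reachable subspace of $(F_{ab},B_{ab})$. Then $\kappa_{ab}$ is the supremum of the numbers $\lambda\ge0$ for which there are symmetric $Y_1,Y_2$ satisfying*

$$
\begin{aligned}
&\operatorname{tr}(Y_1W)\ge0, &&\Psi_{\lambda,Y_1}(x,v)\ge0\quad\text{for all }x,v,\\
&Y_2\le0, &&\Psi_{\lambda,Y_2}(x,v)\ge0\quad\text{for all }x\in\mathcal R\text{ and all }v.
\end{aligned} \tag{5}
$$

*These are linear matrix inequalities in $(\lambda,Y_1,Y_2)$.*

**Proof.** Suppose (5) holds. Stationary expectations in the first line give $\ell_G-\lambda d_G\ge\operatorname{tr}(Y_1W)\ge0$ for every retuning. Summing the second line along a burst gives $\sum(\ell-\lambda d)\ge-|x(t)|_{Y_2}^2\ge0$. Thus $\lambda\le\kappa_{ab}$.

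Conversely, $\lambda=0$ is feasible with $Y_1=Y_2=0$. For $0<\lambda<\kappa_{ab}$, take $Y_1$ from Lemma 1. For $t\ge n$ and $x\in\mathcal R$, let $V_t(x)$ be the minimum of $\sum_{k<t}(\ell-\lambda d)$ over noise-free trajectories from $0$ to $x$. By (4), this is a nonnegative quadratic form. It is nonincreasing in $t$, since a trajectory may wait at the origin, so it converges to a quadratic form $V\geq0$. Passing to the limit in

$$
V_{t+1}(F_{ab}x+B_{ab}v)\le V_t(x)+\ell(x,v)-\lambda d(x,v)
$$

shows that the matrix of $-V$, extended by zero on $\mathcal R^\perp$, serves as $Y_2$. □

**Example 1 (Cont'd).** By symmetry, consider the jump $-\alpha\to\alpha$. Write $u-K_\alpha x=(e_1,e_2)$. Then $e_2=Pfx$, controller 1 chooses $e_1$ freely, and the next state has mean $\alpha x+e_1$. Direct calculation gives

$$
d=\frac{\big(Pe_1+(2+P)e_2\big)^2}{2P^2},\qquad
\ell=\frac{2P^2}{2+P}\,d+\frac{4(1+P)}{2+P}\,e_1^2 . \tag{6}
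$$

If $\alpha<1$, then $e_1=0$ is a retuning. If $\alpha\ge1$, consider the burst with $e_1(0)=1$ and $e_1=0$ afterwards. Its evidence tends to infinity with its length. In both cases,

$$
\kappa_{ab}=\frac{2P^2}{2+P}.
$$

For $\alpha<1$, every burst satisfies $\sum d\le C\sum e_1^2$, so the infimum over bursts is strictly larger. For $\alpha>1$, every retuning satisfies $|e_1|\ge(\alpha-1)|x|$ and hence $d\le Ce_1^2$, so the infimum over retunings is strictly larger. In this second case, the cheapest announcement lets the state grow unstably until the other controller notices. ▷

## 4 Asymptotically Optimal Control with Limited Model Information

Define the *regret* at time $k$ as

$$
\rho(k)=|u(k)-K_{\theta(k)}x(k)|^2_{H_{\theta(k)}} .
$$

**Lemma 3.** *Under Assumptions 1 and 2, every admissible controller with $J_T<\infty$ satisfies*

$$
\Big|\,J_T-TJ_0-\sum_{k<T}\mathbb E\rho(k)+\mathbb E|x(T)|^2_{P_{\theta(T-1)}}\Big|\le C\varepsilon J_T .
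$$

**Proof.** Completing the square with the Riccati equation of the current mode shows that the expected cost at time $k$ equals

$$
\mathbb E\Big[|x(k)|^2_{P_{\theta(k)}}-|x(k+1)|^2_{P_{\theta(k)}}+\operatorname{tr}(P_{\theta(k)}W)+\rho(k)\Big].
$$

After summation, the expression to be bounded is $\sum_{k=1}^{T-1}\mathbb E\,x(k)^\top(P_{\theta(k)}-P_{\theta(k-1)})x(k)$. Given $x(k)$ and $\theta(k-1)$, the mode changes with probability at most $C\varepsilon$. The claim follows because $Q>0$. □

### 4.1 A Lower Bound for All Controllers

**Theorem 4.** *Under Assumptions 1–3, $J^*(\varepsilon)\ge J_0+(\kappa-o(1))\,\varepsilon L$.*

**Proof.** We show that (a) a good controller almost never departs from $K_ax$ while the mode stays at $a$, so that (b) after a jump the uninformed inputs cannot depart from it until evidence of about $L$ has accumulated, and (c) this evidence costs about $\kappa_{ab}L$ at least.

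It suffices to consider controllers with $J\le J_0+(\kappa+1)\varepsilon L$. Fix $\zeta\in(0,1)$, a jump $a\to b$ with $\kappa_{ab}>0$, and $\lambda=\lambda_{ab}\in(0,\kappa_{ab})$. Take $Y,M,G$ from Lemma 1 and set

$$
g=\operatorname{tr}(YW),\qquad h=\lceil\lambda L/g\rceil .
$$

*Step 1: two scenarios.* Fix a time $t\ge1$. Let $\mathbb P^0$ be the law conditioned on $\theta(t-1)=\dots=\theta(t+h-1)=a$. Let $\mathbb P^1$ be the law conditioned on $\theta(t-1)=a$ and $\theta(t)=\dots=\theta(t+h-1)=b$. The modes before $t$ and the states up to $t$ have the same joint law in both scenarios. Put

$$
s_t=\mathbb E\big[\,|x(t)|^2\mid\theta(t-1)=a\,\big].
$$

In Steps 1–3, relabel time $t$ as $0$. Let $\mathcal F_k$ be generated by the common past and $x(1),\dots,x(k)$, and regard both laws as measures on $\mathcal F_h$. Let $u^0(k)$ and $u^1(k)$ be the inputs that the controller prescribes for the same state history under the two mode sequences. Both are $\mathcal F_k$-measurable, and their uninformed components coincide. We may therefore write

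$$
u^0(k)=K_ax(k)+e(k),\qquad u^1(k)=K_ax(k)+Sv(k)+e(k).
$$

Let $\tau$ be the first $k<h$ with $|e(k)|>1/L$, and let $\tau=h$ if there is none. Define

$$
p_t=\mathbb P^0(\tau<h),\qquad L_t=\log\frac1{p_t+\varepsilon}\in[-\log2,\,L],
$$

$$
\mathcal L=\mathbb E^1\sum_{k<\tau}\ell(x(k),v(k)),\qquad
\mathcal D=\mathbb E^1\sum_{k<\tau}d(x(k),v(k)).
$$

Both expectations are finite, because the controller has finite second moments and $e$ is bounded before $\tau$.

*Step 2: the evidence required.* Given $\mathcal F_k$, the next state is Gaussian with covariance $W$ in both scenarios. The two means differ by

$$
(F_{ab}-F_a)x(k)+B_{ab}v(k)+(B_b-B_a)e(k).
$$

For $k<\tau$, the conditional divergence is thus at most $(1+\zeta)d+C/L^2$. By the chain rule, the divergence of $\mathbb P^1$ from $\mathbb P^0$ on $\mathcal F_\tau$ is at most $(1+\zeta)\mathcal D+C$.

Data processing for the event $\{\tau<h\}$ bounds the same divergence from below by $\mathbb P^1(\tau<h)L_t-\log2$. Hence

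$$
\mathcal D\ge(1-\zeta)\,\mathbb P^1(\tau<h)\,L_t-C. \tag{7}
$$

*Step 3: the cost of the evidence.* Under $\mathbb P^1$,

$$
x(k+1)=m(k)+B_be(k)+w(k),\qquad m(k)=F_{ab}x(k)+B_{ab}v(k).
$$

For $k<\tau$, the conditional expectation of $|x(k+1)|_Y^2$ differs from $|m(k)|_Y^2+g$ by at most $C(1+|m(k)|^2)/L$. Put $\xi=v-Gx$ and sum Lemma 1(a) up to the bounded stopping time $\tau$. This gives

$$
\mathcal L-\lambda\mathcal D\ge g\,\mathbb E^1\tau
+\mathbb E^1\Big[\sum_{k<\tau}|\xi(k)|_M^2-|x(\tau)|_Y^2\Big]
-Cs_t-\frac CL\,\mathbb E^1\sum_{k<\tau}\big(1+|m(k)|^2\big). \tag{8}
$$

We have $|m(k)-F_ax(k)|^2\le Cd(x(k),v(k))$, and $F_a$ is stable. The last expectation in (8) is therefore at most $C(s_t+\mathcal D+h)$.

The terminal term needs care, since $|x(\tau)|^2$ may be of order $L$. Write $x=z+y$, where $z$ is the response to $\xi$ in Lemma 1(c). Then

$$
y(0)=x(0),\qquad y(k+1)=(F_{ab}+B_{ab}G)y(k)+B_be(k)+w(k).
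$$

Lemma 1(c) holds along each sample path. The bracket in (8) is consequently at least

$$
\eta|z(\tau)|^2-C|z(\tau)||y(\tau)|-C|y(\tau)|^2\ge-C|y(\tau)|^2 .
$$

Stability gives $|y(\tau)|\le C(1+|x(0)|+\max_{k<h}|w(k)|)$. Since the noise is Gaussian, $\mathbb E^1|y(\tau)|^2\le C(s_t+\log L)$. Finally, $g\,\mathbb E^1\tau\ge\lambda L\,\mathbb P^1(\tau=h)$ by the choice of $h$. Thus

$$
\mathcal L\ge(\lambda-C/L)\,\mathcal D+\lambda L\,\mathbb P^1(\tau=h)-C(s_t+\log L).
$$

Under $\mathbb P^1$ we have $\rho(k)\ge(1-\zeta)\ell-C/L^2$ for $k<\tau$. Using (7) and $L_t\le L$, we conclude that

$$
\mathbb E^1\sum_{k<h}\rho(k)\ge(1-\zeta)^3\lambda L_t-C(s_t+\log L). \tag{9}
$$

*Step 4: averaging over the jump time.* Return to the original time labels. Since $J<\infty$, there is a sequence of horizons $T\to\infty$ along which $\mathbb E|x(T)|^2$ is bounded. Put $\bar\rho_T=T^{-1}\sum_{k<T}\mathbb E\rho(k)$. Along this sequence, Lemma 3 gives

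$$
\limsup\bar\rho_T\le J-J_0+C\varepsilon\le C\varepsilon L. \tag{10}
$$

The event defining $\mathbb P^0$ has probability at least $\pi_a/2$, and on it the regret is $|e|_{H_a}^2$. Markov's inequality yields

$$
p_t\le CL^2\sum_{k=t}^{t+h-1}\mathbb E\rho(k).
$$

For large $T$ in the sequence, the averages of $p_t$ and $s_t$ over $1\le t\le T-h$ are therefore at most $C\varepsilon L^4$ and $C$. By Jensen's inequality, the average of $L_t$ is at least $L-C\log L$.

The event defining $\mathbb P^1$ has probability $\pi_aq_{ab}\varepsilon(1+O(\varepsilon L))$. Multiply (9) by this probability and sum over $t$ and over the jumps of positive price. No regret is counted twice: if $\rho(k)$ is counted for $(a,b,t)$, then $t$ is the last time of change up to $k$, and that change is $a\to b$. Hence

$$
\liminf\bar\rho_T\ge\varepsilon L\Big((1-\zeta)^3\sum_{a\to b:\ \kappa_{ab}>0}\pi_aq_{ab}\lambda_{ab}-o(1)\Big),
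$$

uniformly over the controllers considered. Combine this with (10), let $\varepsilon\to0$, and then let $\zeta\downarrow0$ and $\lambda_{ab}\uparrow\kappa_{ab}$. □

### 4.2 A Controller that Approaches the Bound

**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose that every $\kappa_{ab}$ is finite. Then $J^*(\varepsilon)\le J_0+(\kappa+o(1))\,\varepsilon L$.*

**Proof.** The controllers maintain a common estimate of the mode, computed from the states alone. Informed controllers announce a jump until this estimate is revised. We call a probability *negligible* if it is $O(L^{-p})$ for every $p$, uniformly in the conditioning past.

*Announcements.* Fix $\zeta\in(0,1)$. For each jump, select a retuning or burst whose ratio is less than $\kappa_{ab}+\zeta$.

For a selected burst $\bar v$ with noise-free states $\bar x$, call the sequence $\bar r(k)=\bar x(k+1)-F_a\bar x(k)$ its *signature*. Its evidence is $\frac12\sum|\bar r(k)|_{W^{-1}}^2$. Delete final steps with $\bar r(k)=0$, and rescale the burst so that its evidence lies in $(1+\zeta,1+2\zeta)$. Neither operation raises the ratio. Choose the scale factors to obtain the following property.

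> **(S)** Precede the signature for $a\to b$ by infinitely many zeros. No block of consecutive entries of this sequence equals the signature for a jump $a\to b'$, except the final block when $b'=b$.

For $b'=b$, this holds because earlier blocks have smaller evidence. For $b'\ne b$, it excludes only finitely many ratios of the two scale factors.

Let $n_{ab}$ denote the length of a selected burst, and let $n_0\ge1$ bound these lengths. For a selected retuning $G$, put $n_{ab}=\lceil(1+2\zeta)L/d_G\rceil+n_0$. To *announce* $a\to b$ from time $t$ is to add $Sv(k)$ to $K_ax(k)$ for $n_{ab}$ steps. Here $v(k)=\sqrt L\,\bar v(k-t)$ for a burst, and $v(k)=Gx(k)$ for a retuning.

Let $\mathcal A_a$ consist of the matrices $F_{ab}$, $b\ne a$, and the closed loops of the retunings selected for jumps out of $a$. For $F\in\mathcal A_a$, define the residual and the log-likelihood increment

$$
r(k)=x(k+1)-F_ax(k),\qquad
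\Lambda_F(k)=\tfrac12|r(k)|^2_{W^{-1}}-\tfrac12|x(k+1)-Fx(k)|^2_{W^{-1}} .
$$

We also fix an input sequence $\bar u$ of length $n+1$ whose noise-free responses from the origin differ for any two modes. To see that one exists, note that the pairs $(A_a,B_a)$ are distinct and controllable. Their sequences $B_a,A_aB_a,\dots,A_a^nB_a$ are then distinct, so $\bar u$ only has to avoid finitely many proper subspaces.

*The controller.* Time is divided into epochs. An epoch begins at a time $\sigma$ with a common estimate $a$ and with $|x(\sigma)|\le L^{1/4}$. The first begins at time $0$ with an arbitrary estimate. Each epoch has up to three phases.

1. **Monitoring.** The default input is $K_ax$. When a controller first sees that the components it observes differ from those of $a$, it checks whether its observation matches a jump $a\to b$. If so, $b$ is unique, and the controller performs its part of that announcement. It announces at most once per epoch. Monitoring, and every announcement, stops at the first time $k$ at which the data of the current epoch satisfy one of the following:

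   - **(M1)** $|x(k)|>L$.
   - **(M2)** For a selected burst $a\to b$, each of $r(k-n_{ab}),\dots,r(k-1)$ is within $L^{1/4}$ of the corresponding entry of $\sqrt L\,\bar r$.
   - **(M3)** For some $F\in\mathcal A_a$, the sum of $\Lambda_F$ over an interval of at most $L^2$ steps ending at $k-n_0-1$ is at least $(1+\zeta)L$.

2. **Settling.** This phase occurs only if (M2) holds, with ties between bursts broken by a fixed rule. Apply $K_bx$ for $\lceil L\rceil$ steps, stopping early if $|x|>L$.

3. **Identification.** This phase consists of rounds. In a round starting from $x$, apply $(c_1|x|+L^{1/8})\bar u$. Choose the mode $\hat b$ whose noise-free response from the origin to this input is nearest to the observed states. Then apply $K_{\hat b}x$ for $n_1$ steps. Repeat until a round ends with $|x|\le L^{1/4}$. The next epoch then starts with estimate $\hat b$.

The constants $c_1,n_1$ are fixed below. All phase changes depend only on the states, so the controller is admissible. Call an epoch *correct* if $\theta(\sigma)=a$. Say that a round *fails* if the mode is not equal to $\hat b$ throughout the round, including its final instant. The following claims are conditional on the past at the start of the phase or epoch, and $\|\cdot\|_2$ denotes the conditional root mean square.

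**Claim 1.** *If identification starts from $x$, its total regret $\mathsf R_{\rm id}$ satisfies $\|\mathsf R_{\rm id}\|_2\le C(|x|^2+L^{1/4})$. The probability that some round fails is at most $1+|x|^4$ times a negligible quantity.*

Choose $c_1$ so that the free response from $x$ is at most a quarter of the smallest distance between the scaled responses of two modes. A round can then fail only if the mode changes or some noise vector exceeds $cL^{1/8}$ in norm. This has negligible probability.

Let $w^*$ be the largest noise norm in the round and $x'$ its final state. Since every $F_a$ is stable, we can fix $n_1$ so that, on success,

$$
|x'|\le\tfrac14|x|+C(L^{1/8}+w^*).
$$

Whether or not the round succeeds, its states and inputs are bounded by $C(|x|+L^{1/8}+w^*)$. Therefore $\mathbb E|x'|^4\le\frac18|x|^4+CL^{1/2}$, which is at most $\frac14|x|^4$ when $|x|>L^{1/4}$.

Let $x_j$ be the initial state of round $j$, set to zero if that round does not occur. It follows that

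$$
\mathbb E|x_j|^4\le C4^{-j}(|x|^4+L^{1/2}).
$$

A round $j\ge2$ occurs only if $|x_j|>L^{1/4}$. Minkowski's inequality now gives the regret bound. Markov's inequality bounds the expected number of rounds by $C(1+|x|^4)$, which gives the failure bound.

**Claim 2.** *The total regret $\mathsf R$ of any epoch satisfies $\|\mathsf R\|_2\le CL^4$. The next epoch is correct except with negligible probability.*

Suppose monitoring is running at a time when the mode is $b\ne a$. We show that it stops within $2L^2$ steps with conditional probability at least $1/2$. With probability $1-o(1)$, the mode stays at $b$ throughout this period. In that case all announcements end within $CL$ steps, after which the closed loop is $F=F_{ab}$.

Consider this closed loop continued without stopping. Multiplying the conditional density of $x(k+1)$ by $e^{-\Lambda_F(k)/2}$ gives a Gaussian density of covariance $W$, times the factor

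$$
\phi(x(k))=\exp\big(-\tfrac18|(F-F_a)x(k)|^2_{W^{-1}}\big)\le1 .
$$

The integral of $\phi$ against a Gaussian law of covariance $W$ is largest at mean zero. There it equals some $\gamma<1$, since $F\ne F_a$. Thus $e^{-(\Lambda_F(k)+\Lambda_F(k+1))/2}$ has conditional expectation at most $\gamma$. A sum of $\lfloor L^2\rfloor$ increments is consequently below $2L$ with probability at most $e^L\gamma^{\lfloor L^2/2\rfloor}=o(1)$. By (M3), the assertion follows.

The number of monitoring steps with $\theta\ne a$ is therefore dominated by $CL^2$ times a geometric variable with parameter $1/2$. The expected length of monitoring is at most $C/\varepsilon$. Before identification, regret arises only at those steps, during announcements and during settling. The last two last at most $CL$ steps in total. Each such step has regret at most $CL^2$, so their total regret has root mean square at most $CL^4$.

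When identification starts, the state has norm at most $CL$ plus the norm of the last noise vector. The fourth moment of that vector is at most

$$
L^4+\frac C\varepsilon\,\mathbb E\big[|w(0)|^4\,\mathbf 1_{\{|w(0)|>L\}}\big]\le2L^4 .
$$

Claim 1 now proves Claim 2.

For a given epoch, let $t>\sigma$ be the first time the mode changes. If this occurs no later than the start of the next epoch and is a jump $a\to b$, define the *allowance*

$$
\Gamma=\bar\kappa_{ab}L,\qquad \bar\kappa_{ab}=(1+2\zeta)(\kappa_{ab}+\zeta)+\zeta .
$$

Otherwise put $\Gamma=0$.

**Claim 3.** *In a correct epoch, $\mathbb E[\mathsf R-\Gamma]\le-\zeta L+o(L)$.*

By Claim 2 and the Cauchy–Schwarz inequality, events of negligible probability contribute $o(1)$ and may be discarded. There is no regret before $t$.

Let $x^\circ$ follow the closed loop $F_a$ forever from time $\sigma$, with the same initial state and noise. It agrees with $x$ up to $t$, as long as monitoring runs. At a given time, each of (M1)–(M3) holds for $x^\circ$ with probability at most $C\varepsilon^{1+\zeta/2}$:

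- For (M1), this is a Gaussian tail bound.
- For (M2), a chi-squared variable with a fixed number of degrees of freedom must exceed $2(1+\zeta)L$.
- For (M3), the exponential of each of the at most $CL^2$ sums has mean one, so Markov's inequality applies.

The time $t$ is independent of $x^\circ$, and $\mathbb E(t-\sigma)\le C/\varepsilon$. We may thus discard the event that a test holds for $x^\circ$ by time $t+n_0$.

After discarding further negligible events, $t-\sigma\ge L$, the change is a jump $a\to b$, the mode stays at $b$ for $L^2$ steps, and $|w(k)|\le L^{1/8}$ for $t-L\le k\le t+L^2$. In particular, monitoring is running at $t$ and $|x(t)|\le CL^{1/8}$.

Suppose a burst was selected. During the burst, the states and residuals are

$$
\sqrt L\,\bar x+O(L^{1/8})\quad\text{and}\quad\sqrt L\,\bar r+O(L^{1/8}).
$$

Test (M1) does not fire. Test (M3) does not fire either, because its delay restricts it to data from before the jump. By (S), test (M2) first holds at $t+n_{ab}$, and only for $b$. The regret of the burst is at most $(1+2\zeta)(\kappa_{ab}+\zeta)L+o(L)$. Settling has no regret and ends with $|x|\le CL^{1/8}$.

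Suppose instead that a retuning was selected, with closed loop $F=F_{ab}+B_{ab}G$. Continue this closed loop for all $n_{ab}$ steps, even if monitoring stops earlier. Its states and residuals are $O(L^{1/8})$, so (M1) and (M2) do not fire.

Condition only on $t$, on the jump, and on $x(t)$ with $|x(t)|\le CL^{1/8}$. Let $Z$ be the sum of $\Lambda_F$ over the first $n_{ab}-n_0$ steps of the continued loop. Its mean is $(1+2\zeta)L+o(L)$. It is a polynomial of degree two in $O(L)$ Gaussian variables. By stability, its quadratic part has bounded operator norm and its linear part has norm $O(L^{1/8})$, so its variance is $O(L)$. Every such polynomial satisfies

$$
\|Z-\mathbb EZ\|_p\le(p-1)\|Z-\mathbb EZ\|_2\qquad(p\ge2)
$$

by Gaussian hypercontractivity [22, Chapter 5]. Thus $Z<(1+\zeta)L$ has negligible probability, and (M3) stops monitoring by time $t+n_{ab}$. The regret until then is at most the total loss of the continued loop, whose expectation is

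$$
n_{ab}\ell_G+O(L^{1/4})\le(1+2\zeta)(\kappa_{ab}+\zeta)L+o(L).
$$

In both cases, identification starts with $|x|\le CL^{1/8}$. By Claim 1 it adds only $O(L^{1/4})$ to the expected regret. This proves Claim 3.

*Long-run cost.* Index the epochs by $i$, and let $I_i$ indicate that epoch $i$ is incorrect. Let $C_0L^4$ be the bound in Claim 2. By Claims 2 and 3, whether or not the epoch is correct,

$$
\mathsf R_i-\Gamma_i+2C_0L^4(I_{i+1}-I_i)
$$

has nonpositive conditional expectation at its start. Sum over the epochs that start before $T$. Different allowances belong to different jumps, and all but the last of these jumps occur before $T$. Hence

$$
\sum_{k<T}\mathbb E\rho(k)\le T\varepsilon L\sum_{a\to b}\pi_aq_{ab}\bar\kappa_{ab}+CL^4 .
$$

The inputs grow at most linearly with past states, so $J_T<\infty$. Lemma 3 gives

$$
(1-C\varepsilon)J\le J_0+\varepsilon L\sum_{a\to b}\pi_aq_{ab}\bar\kappa_{ab}.
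$$

Let $\varepsilon\to0$ and then $\zeta\downarrow0$. □

**Remark 2.** During monitoring, the uninformed controllers neither probe the plant nor hedge between modes. Identification contributes only $o(L)$ per jump. Under Assumption 3, Theorem 4 shows that probing, hedging and more elaborate codes cannot improve the leading term.

## 5 Performance Degradation and the Value of Model Information

In analogy with [1], define the performance degradation ratio as $\mathsf r(\varepsilon)=J^*(\varepsilon)/J^{\rm FMI}(\varepsilon)$.

**Theorem 6.** *Under Assumptions 1–3, as $\varepsilon\to0$,*

$$
J^*(\varepsilon)-J^{\rm FMI}(\varepsilon)=(\kappa+o(1))\,\varepsilon\log\frac1\varepsilon,\qquad
\mathsf r(\varepsilon)=1+\Big(\frac\kappa{J_0}+o(1)\Big)\varepsilon\log\frac1\varepsilon,
$$

*where $\kappa$ is given by (3) and Theorem 2.*

**Proof.** Theorems 4 and 5 give $J^*(\varepsilon)=J_0+(\kappa+o(1))\varepsilon L$. Under full model information, Assumption 3 follows from controllability. The retuning $G=K_b-K_a$ then has zero loss and positive evidence, so every price vanishes. Thus $J^{\rm FMI}(\varepsilon)=J_0+o(\varepsilon L)$. □

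**Corollary 7.** *Under Assumptions 1–3, $\kappa_{ab}=0$ if and only if the uninformed rows of $K_a$ and $K_b$ coincide. If $\kappa>0$, there is a $c>0$ such that, for all small $\varepsilon$, every admissible controller of the form $u(k)=\hat K_{\theta(k)}x(k)$ has $J\ge J^{\rm FMI}(\varepsilon)+c$.*

**Proof.** If the rows coincide, the retuning with $K_a+SG=K_b$ has zero loss and positive evidence.

Otherwise put $e=(K_a-K_b)x+Sv$. Then (2) reads $x(k+1)=F_bx(k)+B_be(k)+w(k)$, with $\ell=|e|_{H_b}^2$ and $d\le C(|x|^2+|e|^2)$. Stability of $F_b$ gives $\sum d\le C\sum\ell$ for bursts and $d_G\le C(1+\ell_G)$ for retunings. The uninformed part of $e$ is a fixed nonzero linear function of $x$, and the stationary covariance is at least $W$. Thus $\ell_G\ge c$, and $\kappa_{ab}>0$.

For the last statement, take a jump of positive price. Admissibility forces the uninformed rows of $\hat K_a$ and $\hat K_b$ to coincide, so $\|\hat K_a-K_a\|+\|\hat K_b-K_b\|\ge c$. For $k\ge1$, the conditional second moment of $x(k)$ given $\theta(k)$ is at least $W$. Hence $\mathbb E\rho(k)\ge c$. If $J<\infty$, apply Lemma 3 along horizons with $\mathbb E|x(T)|^2$ bounded to obtain $(1+C\varepsilon)J\ge J_0+c$. □

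Static gains that depend on the local parameters are optimal in [1]. When $\kappa>0$ they instead have a gap that does not vanish as the parameters become persistent.

**Remark 3.** The set $\mathcal K_j$ enters (3) only through the jumps of component $j$. To leading order, the values of distributing different parameters therefore add, and each can be computed separately. Every semidefinite program has matrices of the size of the plant, but the number of modes grows exponentially with $N$.

**Example 1 (Cont'd).** With local model information,

$$
\mathsf r(\varepsilon)=1+\Big(\frac{2P}{2+P}+o(1)\Big)\varepsilon\log\frac1\varepsilon .
$$

With statistical model information, $e_1=e_2$ in (6). Assumption 3 then requires $f(1+2P)<1$, and the coefficient becomes $2P/(1+P)$.

Now suppose the informed controller compensates for the other's error by minimizing the instantaneous loss. It uses $e_1=-Pe_2/(2+P)$, which is stabilizing for $\alpha\ge3$. By (6), the ratio of loss to evidence for this retuning exceeds $\kappa_{ab}$ by the factor $(2+P)^2/(4+4P)$. This factor is unbounded in $\alpha$. Compensation lowers the loss per step, but it delays detection by more. ▷

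Finally, we bound the leading coefficient for interconnected systems. Assumption 3 is not needed here.

**Theorem 8.** *Let Assumptions 1 and 2 hold, with $Q=I$, $R=I$ and $W=\omega I$. Suppose the state is partitioned into $N$ subsystems, $B_a=\operatorname{diag}(B_a^1,\dots,B_a^N)$, and the largest singular value of every $B_a^j$ is at least $\beta>0$. Suppose also that $j\in\mathcal K_j$ for all $j$. Put $\bar q=\max_{j,s}\sum_{s'\ne s}q^j(s,s')$. Then*

$$
\limsup_{\varepsilon\to0}\frac{\mathsf r(\varepsilon)-1}{\varepsilon\log(1/\varepsilon)}\le2\bar q\Big(1+\frac1{\beta^2}\Big).
$$

**Proof.** For a jump $a\to b$ in component $j$, let controller $j$ use a one-step burst $v$ along a top right singular vector of $B_b^j$. Let $P_b^{jj}$ be the $j$th diagonal block of $P_b$. The evidence is $|B_b^jv|^2/(2\omega)$, and the loss is

$$
|v|^2+|B_b^jv|^2_{P_b^{jj}}\le\big(\beta^{-2}+\operatorname{tr}P_b^{jj}\big)|B_b^jv|^2 .
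$$

Since $P_b\ge I$, this gives $\kappa_{ab}\le2\omega(1+\beta^{-2})\operatorname{tr}P_b^{jj}$.

For fixed $b$ and $j$, stationarity of $\theta_j$ shows that the sum of $\pi_aq_{ab}$ over jumps into $b$ in component $j$ is at most $\bar q\pi_b$. Summing over $j$ and $b$ gives $\kappa\le2\bar q(1+\beta^{-2})J_0$. Now apply Theorem 5 and $J^{\rm FMI}(\varepsilon)=J_0+o(\varepsilon L)$, whose proof used only Assumptions 1 and 2. □

## 6 Conclusion

Under Assumptions 1–3, we determined the leading-order cost of limited model information for rarely jumping, finite-valued parameters, with Gaussian noise and full state measurements. Each jump costs $(\kappa_{ab}+o(1))\log(1/\varepsilon)$. A retuned gain or a short burst approaches this price, and no causal controller does better.

The expansion is for a fixed plant, and its remainder is not claimed to be uniform over plants. We have not determined the exact asymptotics when Assumption 3 fails. The evidence can then grow geometrically whatever the informed controllers do, so the overshoot of a detection threshold may affect the leading term. Continuous parameter values and decentralized state measurements are also left open.
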